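# Eigenvector Branching Is Polynomially Instance-Optimal for Low-Rank Optimization at Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound with eigenvector disjunctions certifies lower bounds for low-rank matrix completion. We ask whether another way of branching could do so with a far smaller tree. Consider a convex objective, $\Lambda$-Lipschitz in the nuclear norm, over the $n\times n$ projection matrices of rank $k$. We give an eigenvector branching rule with the following property on every instance. If some tree with $N$ leaves proves the bound $z$, using arbitrary disjunctions on the projection matrix and exact convex hulls at its leaves, then our rule proves $z-\varepsilon\Lambda k$ within $N^{153/\varepsilon^2}$ nodes. The exponent depends on neither $n$ nor $k$. The proof shows that the size of the best tree is governed by the smallest $(k+1)$-st eigenvalue on a sublevel set of the root relaxation. For Frobenius-regularized matrix completion with arbitrary data and observation pattern, we extend the comparison to trees that also branch on the completed matrix but do not lift the squared loss. The exponent then depends on $k$, the relative gap, and a sampling-adjusted regularization parameter. Under Gap-ETH, no method with polynomial-time nodes improves the order $1/\varepsilon^2$, and the analogue of our theorem for binary variables is false. Node counts assume that convex subproblems are solved exactly.

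## 1. Introduction

This paper studies how one should branch on a rank constraint. Our motivating problem is to fit a low-rank matrix to the entries of $A\in\mathbb R^{n\times m}$ indexed by $\mathcal I\subseteq[n]\times[m]$:

$$
\min_{X\in\mathbb R^{n\times m}}\ \frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{ij}-A_{ij})^2\quad\text{s.t.}\quad \operatorname{Rank}(X)\le k. \tag{1}
$$

Bertsimas, Cory-Wright, Lo and Pauphilet (2023) model the rank constraint with a projection matrix $Y=UU^\top$, relax it to $Y\succeq UU^\top$, and branch along eigenvectors of $Y-UU^\top$. They prove that their scheme converges and give theoretical and numerical evidence that it outperforms McCormick branching.

That comparison involves two branching schemes out of infinitely many. When the eigenvector tree is large, one would like to know whether the instance is hard or the disjunctions were badly chosen. A worst-case bound cannot tell these apart.

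In this paper, we compare eigenvector branching with all other disjunctions at once, instance by instance. With a suitable choice of eigenvectors and breakpoints, and at any fixed tolerance relative to the Lipschitz constant of the objective, its tree is polynomial in the size of the smallest one.

### 1.1. Literature Review

**Branching.** Eigenvector disjunctions originate with Saxena, Bonami and Lee (2010), and Anstreicher (2022) branches on them for two-trust-region problems. We use the secant disjunctions of Bertsimas et al. (2023) with a different selection rule. Our count of nodes is an energy argument, in the spirit of the conditioning and reweighting arguments of Barak, Raghavendra and Steurer (2011) and Barak, Kothari and Steurer (2017).

**Sizes of trees.** Lower bounds for general disjunctions are known for particular families of integer programs (Dey, Dubey and Molinaro 2023, Gläser and Pfetsch 2023). Finding a proof in time polynomial in the size of the shortest one is called *automating* a proof system. Tree-like resolution can be automated in quasi-polynomial time (Beame and Pitassi 1996), but not in polynomial time under a parameterized complexity assumption (Alekhnovich and Razborov 2008). The $(k+1)$-st eigenvalue plays for us the role that width plays in Ben-Sasson and Wigderson (2001). In Lipschitz optimization, instance-optimal certification is known up to factors exponential in the dimension (Bachoc, Cesari and Gerchinovitz 2021). We know of no earlier guarantee of this kind for rank constraints.

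**Relaxations and rounding.** Our root relaxation for (1) is that of Bertsimas, Cory-Wright and Pauphilet (2022). Stronger lifted relaxations appear in Bertsimas et al. (2023, Section 4) and Cory-Wright and Pauphilet (2026). Rank constraints have no exact mixed-integer convex formulation (Lubin, Vielma and Zadik 2022).

Tantipongpipat et al. (2019) round a relaxed projection subject to $N$ linear constraints, with an error that is a sum of about $\sqrt{2N}$ singular values. Our rounding has error $O(\sqrt{\log N})$ times the largest spectral norm. It is a matrix version of randomized pipage rounding (Srinivasan 2001, Ageev and Sviridenko 2004), built from the plane rotations used to prove the Schur–Horn theorem. We also use Gaussian rounding, as do So, Ye and Zhang (2008).

### 1.2. Contributions

Write the problem as the minimization of a convex function $f$ over rank-$k$ projections. Let $\delta^\star(z)$ be the smallest value of $\lambda_{k+1}(Y)$ among the points $Y$ of the root relaxation with $f(Y)\le z$. We make three contributions.

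First, we characterize the size of the best tree on every instance with a $\Lambda$-Lipschitz objective. Our rule proves any bound $z$ below the optimal value within $\exp(17k^2/\delta^\star(z))$ nodes. Every tree that proves $z+\varepsilon\Lambda k$ by branching on the projection has at least $\exp(\varepsilon^2k^2/(9\delta^\star(z)))$ leaves. Together these give our main result, the $N^{153/\varepsilon^2}$ guarantee (Theorem 3). It also holds, with $N=2^b$, against every mixed-integer convex relaxation of the projection constraint with $b$ integer variables.

Second, for Problem (1), we allow the competing tree to branch and cut on $X$ as well, provided that it keeps the squared loss as a convex function of $X$ (Theorem 4). The guarantee remains polynomial when $k$, the relative gap, and a parameter $\kappa$ are fixed. On balanced instances, $\kappa$ is of the order of $\gamma$ times the fraction of observed entries.

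Third, assuming Gap-ETH, we show that the main result has no analogue for binary variables under a cardinality constraint, and that its exponent has the right order.

All of these results concern the certification of lower bounds. We do not address the search for incumbents.

### 1.3. Structure

Section 2 defines the formulations and certificates. Section 3 presents the algorithm and bounds its tree. Section 4 proves the lower bound and the main result. Section 5 treats branching on $X$, and Section 6 states the hardness results.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, and $\mathcal S^n$ for the symmetric $n\times n$ matrices, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The principal submatrix of $Y$ indexed by $S$ is $Y_S$. Logarithms are natural.

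## 2. Formulations and Certificates

In this section, we place Problem (1) in a general class of rank-constrained problems and define the proofs with which our algorithm competes.

### 2.1. Mixed-Projection Formulations

Fix $1\le\tau\le k<n$ and let

$$
\mathcal D=\{Y\in\mathcal S^n:\ 0\preceq Y\preceq\mathbb I,\ \operatorname{tr}Y=\tau\},\qquad \mathcal R=\{Y\in\mathcal D:\ \operatorname{Rank}(Y)\le k\}.
$$

For $\tau=k$, the set $\mathcal R$ consists of the rank-$k$ projections. For $\tau=1$, it consists of the positive semidefinite matrices of unit trace and rank at most $k$. We study

$$
v^\star=\min_{Y\in\mathcal R}f(Y), \tag{2}
$$

where $f$ is convex on $\mathcal D$ and $|f(Y)-f(Y')|\le\Lambda\|Y-Y'\|_*$ for some $\Lambda>0$. The *rank margin* at level $z$ is

$$
\delta^\star(z)=\min\{\lambda_{k+1}(Y):\ Y\in\mathcal D,\ f(Y)\le z\},
$$

with $\delta^\star(z)=\infty$ if no such $Y$ exists. It is nonincreasing in $z$. By compactness, it is positive exactly when $z<v^\star$.

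To write (1) in this form, let $S_j$ be the set of observed rows of column $j$, and let $a_j\in\mathbb R^{S_j}$ hold their values. We assume that some $a_j$ is nonzero. Minimizing over the columns of $X$ in the range of a projection $Y$ is a ridge regression, with value

$$
f(Y)=\frac12\sum_{j=1}^m a_j^\top(\mathbb I+\gamma Y_{S_j})^{-1}a_j. \tag{3}
$$

Hence (1) is (2) with $\tau=k$. The function (3) is convex on $\mathcal D$, where it equals the value of the matrix perspective relaxation (Bertsimas et al. 2022):

$$
f(Y)=\min_{X,\Theta}\left\{F(X,\operatorname{tr}\Theta):\begin{pmatrix}Y&X\\X^\top&\Theta\end{pmatrix}\succeq0\right\},\qquad F(X,\theta)=\frac{\theta}{2\gamma}+\frac12\sum_{(i,j)\in\mathcal I}(X_{ij}-A_{ij})^2. \tag{4}
$$

For this problem we set

$$
v_0=\frac12\sum_j\|a_j\|^2,\qquad \Lambda=\frac\gamma2\max_{i\in[n]}\sum_{j:\,i\in S_j}\|a_j\|^2,\qquad \kappa=\frac{\Lambda}{v_0}.
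$$

We always have $\kappa\le\gamma$. If the norms $\|a_j\|$ are comparable and at most a fraction $p$ of each row is observed, then $\kappa=O(\gamma p)$. A bounded $\kappa$ thus allows $\gamma$ to grow like $1/p$, the scale at which the two terms of (1) are balanced.

**Lemma 1.** *The function (3) is $\Lambda$-Lipschitz in the nuclear norm, and $\Lambda k\le(1+\kappa k)^2v^\star$.*

*Proof of Lemma 1.* Given $Y\in\mathcal D$, let $r_j=(\mathbb I+\gamma Y_{S_j})^{-1}a_j$, padded with zeros where needed, and let $R=(r_1,\dots,r_m)$. Then $\nabla f(Y)=-\frac\gamma2RR^\top$ and $\|r_j\|\le\|a_j\|$. If $\Pi_j$ is the coordinate projection onto $S_j$, then

$$
\frac\gamma2RR^\top\preceq\frac\gamma2\sum_j\|a_j\|^2\Pi_j\preceq\Lambda\mathbb I. \tag{5}
$$

This proves the first claim. With $\mu_j=\gamma\operatorname{tr}Y_{S_j}$, it also gives

$$
\sum_j\|a_j\|^2\mu_j\le2\Lambda k. \tag{6}
$$

By Jensen's inequality, $f(Y)\ge\frac12\sum_j\|a_j\|^2/(1+\mu_j)\ge v_0/(1+\kappa k)$. Hence $\Lambda k=\kappa kv_0\le\kappa k(1+\kappa k)v^\star$. ∎

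### 2.2. Disjunctive Certificates

**Definition 1.** A *certificate of the bound $z$ with $N$ cells* for (2) is a family of $N$ convex subsets of $\mathcal D$ that covers $\mathcal R$, such that $f\ge z$ on each subset.

Consider a branch-and-cut tree with $N$ leaves that branches on $Y$, on a factor $U$, or on any function of them. Its leaf relaxations, projected onto $Y$, form such a certificate. This holds for any cuts that retain the feasible points of a node, including their exact convex hull. A region discarded by an optimality-based reduction counts as a leaf.

An outer approximation by $N$ affine minorants $\ell_a\le f$ also gives a certificate, with cells $\{Y\in\mathcal D:\ell_a(Y)\ge z\}$. In that case the cost of solving the nonconvex master problem is not counted.

The definition captures reformulations with general integer variables too. The argument follows Baes, Oertel and Weismantel (2016).

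**Lemma 2.** *Let $\mathcal M\subseteq\mathcal D\times\mathbb R^b$ be convex. Suppose that each $Y\in\mathcal R$ has some $w(Y)\in\mathbb Z^b$ with $(Y,w(Y))\in\mathcal M$, and that $f(Y)\ge z$ whenever $(Y,w)\in\mathcal M$ with $w\in\mathbb Z^b$. Then $z$ has a certificate with at most $2^b$ cells.*

*Proof of Lemma 2.* The set $\mathcal L=\{w:\exists Y,\ (Y,w)\in\mathcal M,\ f(Y)<z\}$ is convex and has no integer point. By Kakutani's separation theorem, each $w\in\mathbb Z^b$ lies in a convex set $\mathcal H_w$ whose complement is convex and contains $\mathcal L$.

Take a finite set $\mathcal T\subseteq\mathcal R$ and let $\mathcal K$ be the convex hull of $w(\mathcal T)$. The set $\mathcal K$ and the complements of the sets $\mathcal H_w$, $w\in\mathcal K\cap\mathbb Z^b$, have no common integer point. By Doignon (1973), a finite family of convex sets in $\mathbb R^b$ with no common integer point has such a subfamily of size at most $2^b$. So at most $2^b$ of the sets $\mathcal H_w$ cover $w(\mathcal T)$. The corresponding sets $\{Y:\exists w'\in\mathcal H_w,\ (Y,w')\in\mathcal M\}$ are convex, cover $\mathcal T$, and satisfy $f\ge z$.

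Thus every finite subset of $\mathcal R$ has a coloring with $2^b$ colors such that $f\ge z$ on the convex hull of each color class. A violation of this condition involves finitely many points, so Tychonoff's theorem gives such a coloring of all of $\mathcal R$. ∎

## 3. An Eigenvector Branch-and-Bound Algorithm

In this section, we design a rule whose tree is controlled by the rank margin. The algorithm receives a target $z$, for instance the incumbent value minus the desired gap, and tries to prove $v^\star>z$.

### 3.1. Anchored Eigenvector Disjunctions

The root relaxation is $\mathcal B=\{(Y,U)\in\mathcal D\times\mathbb R^{n\times k}:Y\succeq UU^\top\}$. Every $Y\in\mathcal R$ can be written as $UU^\top$. For an *anchor* $V\in\mathbb R^{n\times k}$, define the following affine function of $(Y,U)$:

$$
M_V=Y-UV^\top-VU^\top+VV^\top=(Y-UU^\top)+(U-V)(U-V)^\top.
$$

On $\mathcal B$ we have $M_V\succeq0$ and, by Weyl's inequality,

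$$
\lambda_{k+1}(Y)\le\lambda_1(Y-UU^\top)\le\lambda_1(M_V). \tag{7}
$$

Given a step $h>0$, cover the line by the intervals $J_0=[-h,h]$, $J_q=[qh,(q+1)h]$ and $J_{-q}=-J_q$ for integers $q\ge1$. Write $J_q=[l_q,u_q]$. For a unit vector $x$, put $d=(U-V)^\top x$ and consider the disjunction

$$
\bigvee_{q\in\mathbb Z^k}\left\{d_j\in J_{q_j}\ \ \forall j\in[k],\qquad x^\top M_Vx\le\sum_{j=1}^k\big((l_{q_j}+u_{q_j})d_j-l_{q_j}u_{q_j}\big)\right\}. \tag{8}
$$

It is valid, because $Y=UU^\top$ implies $x^\top M_Vx=\|d\|^2$, and each square lies below its secant. Since $(|q_j|+1)^2\le1+3q_j^2$ for integers, the term with label $q$ implies

$$
q^\top d\ge h\|q\|^2,\qquad x^\top M_Vx\le h^2(k+3\|q\|^2). \tag{9}
$$

### 3.2. Pseudocode and Tree Size

The algorithm branches in *rounds*, each of which uses one anchor and one orthonormal list of directions. A node stores its relaxation $\mathcal N\subseteq\mathcal B$, the anchor, the directions, and the labels $q_1,\dots,q_t\in\mathbb Z^k$ chosen so far in the current round. Its *energy* $e$ is the sum of $\|q\|^2$ over all labels on its path from the root.

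> **Algorithm 1** (target $z$, tolerance $\delta\in(0,1]$).
>
> Set $h^2=\delta/(4k)$ and $E=4k\tau/\delta$. Start from $\mathcal N=\mathcal B$, $V=0$ and $t=0$. Process the open nodes in any order, as follows.
>
> 1. Let $\mathcal N_z=\{(Y,U)\in\mathcal N:f(Y)\le z\}$. If it is empty, fathom the node.
> 2. If $t\ge1$ and $\sum_{i\le t}\|q_i\|^2\ge tk$, end the round: set $V\leftarrow V+h\sum_{i\le t}x_iq_i^\top$ and $t\leftarrow0$.
> 3. If $t=0$, solve
> $$\min_{\mathcal N_z}\lambda_1(M_V)=\max_{W\succeq0,\ \operatorname{tr}W=1}\ \min_{\mathcal N_z}\langle W,M_V\rangle.$$
> If the value is at most $\delta$, abort the run. Otherwise let $x_1,\dots,x_n$ be orthonormal eigenvectors of an optimal $W$, in order of decreasing eigenvalue.
> 4. Apply (8) with $x=x_{t+1}$. Create a child, with $q_{t+1}=q$, for each $q$ such that $e+\|q\|^2\le E$.
>
> **Algorithm 2** (target $z$). Run Algorithm 1 with $\delta=\frac12,\frac14,\dots$ until a run fathoms all of its leaves.

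The equality in Step 3 is the minimax theorem. By complementary slackness, the eigenvectors of $W$ with positive eigenvalue are leading eigenvectors of $M_V$ at the minimizer. If $V=U$ there, then $M_V$ is the matrix $Y-UU^\top$ used by Bertsimas et al. (2023).

Each node needs at most two convex programs, which we assume are solved exactly. For Problem (1) they are semidefinite programs. The algorithm uses none of $\Lambda$, $\varepsilon$ or $N$.

**Theorem 1.** *Algorithm 1 creates at most $\exp(8k\tau/\delta)$ nodes. If $z<v^\star$, then Algorithm 2 produces a certificate of $z$ after creating at most $\exp(17k\tau/\delta^\star(z))$ nodes in total.*

*Proof of Theorem 1.* We first bound the energy. At any node, let $V^+=V+h\sum_{i\le t}x_iq_i^\top$. Step 2 leaves $V^+$ unchanged. We claim that

$$
\|U-V^+\|_F^2+h^2e\le\|U\|_F^2\le\tau\qquad\text{on }\mathcal N. \tag{10}
$$

This holds at the root. When we branch on $x=x_{t+1}$, orthogonality gives $(U-V^+)^\top x=d$. By (9), the child with label $q$ satisfies

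$$
\|U-V^+-hxq^\top\|_F^2=\|U-V^+\|_F^2-2hq^\top d+h^2\|q\|^2\le\|U-V^+\|_F^2-h^2\|q\|^2.
$$

This proves (10). Since $E=\tau/h^2$, it also shows that the children omitted in Step 4 are empty. A run that fathoms all of its leaves therefore yields a certificate.

Next we show that a round has at most $T=\min\{n,\lfloor\tau/\delta\rfloor\}$ branchings. At the start of a round $V=V^+$. By (10), every node of the round then satisfies

$$
\operatorname{tr}M_V=\tau-\|U\|_F^2+\|U-V\|_F^2\le\tau.
$$

Suppose that a node has $t=T$ and fails the test in Step 2. Its ancestors in the round failed it too, so $\sum_{i\le s}\|q_i\|^2<sk$ for all $1\le s\le T$. By (9), every point of the node satisfies

$$
\sum_{i\le s}x_i^\top M_Vx_i\le4skh^2=s\delta\qquad(s\le T).
$$

The same bound holds for $T<s\le n$, because the sum is at most $\operatorname{tr}M_V\le\tau\le s\delta$. Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$ and put $w_{n+1}=0$. Summation by parts gives

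$$
\langle W,M_V\rangle=\sum_{s=1}^n(w_s-w_{s+1})\sum_{i\le s}x_i^\top M_Vx_i\le\delta\sum_{s=1}^ns(w_s-w_{s+1})=\delta.
$$

But Step 3 ensured that $\langle W,M_V\rangle>\delta$ at all points of this round with $f(Y)\le z$. Hence the node is fathomed in Step 1.

We now count nodes. A completed round with $t$ branchings adds at least $tk$ to the energy, so the depth is at most $E/k+T\le5\tau/\delta$. A node of depth $D$ is determined by its labels, which form a vector in $\mathbb Z^{kD}$ of squared norm at most $E$. Since $\sum_{q\in\mathbb Z}\exp(-q^2)<\exp(0.6)$, the number of such vectors is at most

$$
\sum_{q\in\mathbb Z^{kD}}\exp(E-\|q\|^2)\le\exp(E+0.6kD).
$$

Summing over $D\le5\tau/\delta$ gives at most $2.3\exp(7k\tau/\delta)\le\exp(8k\tau/\delta)$ nodes.

Finally, consider Algorithm 2. If $\delta^\star(z)=\infty$, the root is fathomed. Otherwise $0<\delta^\star(z)\le1$. By (7), a run can abort only if $\delta\ge\delta^\star(z)$, so the last run has $\delta\ge\delta^\star(z)/2$. The bound for each run is the square of the previous one. The total is therefore at most $2\exp(16k\tau/\delta^\star(z))\le\exp(17k\tau/\delta^\star(z))$. ∎

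## 4. Lower Bounds and Instance Optimality

An aborted run exhibits a relaxed solution with a small $(k+1)$-st eigenvalue. Such a solution can be far from $\mathcal R$ in the nuclear norm, so it need not bound $v^\star$ from above. In this section, we show that it is nevertheless an obstacle to every certificate.

### 4.1. Rounding by Random Rotations

**Lemma 3.** *Let $Y\in\mathcal D$ have $\delta=\lambda_{k+1}(Y)>0$, and let $\eta\in(0,1)$. There is a random $P\in\mathcal R$, taking finitely many values, such that for all $Q\in\mathcal S^n$ with $\|Q\|\le1$ and all $u\ge0$,*

$$
\Pr\big[\langle Q,P-Y\rangle\ge u+\eta\big]\le\exp\left(-\frac{ku^2}{9\tau\delta}\right).
$$

*Proof of Lemma 3.* Let $y_1\ge\dots\ge y_n$ be the eigenvalues of $Y$. Throughout the proof, $i\le k<j$. We move the tail eigenvalues onto the leading ones while rotating the eigenvectors, so that the matrix follows a martingale.

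*Target spectrum.* Put

$$
s=\sum_jy_j,\qquad \alpha_i=\frac{1-y_i}{k-\tau+s},\qquad \bar y_i=y_i+\alpha_is.
$$

Then $\sum_i\alpha_i=1$, $\sum_i\bar y_i=\tau$ and $\bar y_i\le1$. As functions of $y_i$, the weight $\alpha_i$ is nonincreasing and $\bar y_i$ is nondecreasing. Chebyshev's sum inequality gives

$$
\sum_i\alpha_i\bar y_i\le\tau/k. \tag{11}
$$

For $\theta\in[0,1]$, let $y(\theta)$ be the spectrum with entries $\bar y_i-\theta\alpha_is$ and $\theta y_j$. Thus $y(1)=y$, and every symmetric matrix with spectrum $y(0)$ lies in $\mathcal R$.

*One transfer.* Let $v_i,v_j$ be current eigenvectors with eigenvalues $a>b$, and let $0\le c\le b$. Replace these eigenvalues by $a+c$ and $b-c$. Rotate $v_i,v_j$ in their plane by the angle $\sigma\phi$, where $\sigma$ is a fresh uniform sign, $\phi\in[0,\pi/2]$, and $\sin^2\phi=c/(a-b+2c)$. In the old basis, the two diagonal entries are unchanged. The matrix changes by exactly

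$$
\sigma\sqrt{c(a-b+c)}\,\big(v_iv_j^\top+v_jv_i^\top\big). \tag{12}
$$

*The process.* Let $\eta'=\eta/(4\tau)$ and $\omega=\eta'/(6400n^3)$. First change the spectrum to $y(1-\eta')$, keeping the eigenvectors.

Then perform sweeps. A sweep that starts from $y(\theta)$ visits every pair $(i,j)$ once and transfers $c_{ij}=\omega\theta\alpha_iy_j$. It ends at the spectrum $y((1-\omega)\theta)$.

Once $\theta\le\eta'$, change the spectrum to $y(0)$, keeping the eigenvectors, and call the result $P$. The first and last changes have total nuclear norm at most $4\eta's\le\eta$.

*Quadratic variation.* In every transfer, $a\ge\delta$, $b\le(1-\eta')\delta$ and $c\le\omega\delta$. Hence $\sin^2\phi\le\omega/\eta'$, and each of the two vectors moves by at most $2\sqrt{\omega/\eta'}$. During one sweep, each eigenvector therefore stays within

$$
\rho=2n\sqrt{\omega/\eta'}=\frac1{40\sqrt n}
$$

of its position at the start of the sweep. At that start, $\sum_j(v_i^\top Qv_j)^2\le1$ for each $i$. Let $Q_{ij}$ be the value of $v_i^\top Qv_j$ just before the transfer $(i,j)$. It differs from its starting value by at most $2\rho$, so

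$$
\sum_jQ_{ij}^2\le(1+2\rho\sqrt n)^2\le9/8.
$$

We also have $a-b+c\le\bar y_i$. By (11) and (12), the squared increments of $\langle Q,\cdot\rangle$ during the sweep sum to at most

$$
\sum_{i,j}4c_{ij}\bar y_iQ_{ij}^2\le\frac92\,\omega\theta\delta\sum_i\alpha_i\bar y_i\le\frac92\,\omega\theta\,\frac{\tau\delta}k.
$$

The quantities $\omega\theta$ sum to at most one over all sweeps.

Each increment is thus a fresh sign times a coefficient determined by the past, and the squared increments always sum to at most $v=9\tau\delta/(2k)$. Since $\cosh x\le\exp(x^2/2)$, the sum $Z$ of the increments satisfies $\mathbb E\exp(\lambda Z)\le\exp(\lambda^2v/2)$. Therefore $\Pr[Z\ge u]\le\exp(-u^2/(2v))$. ∎

### 4.2. The Size of the Smallest Certificate

**Theorem 2.** *For every instance of (2) and every $\varepsilon>0$, a certificate of the bound $z$ with $N$ cells satisfies*

$$
\log N\ge\frac{\varepsilon^2k\tau}{9\,\delta^\star(z-\varepsilon\Lambda\tau)}.
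$$

*Proof of Theorem 2.* We may assume that the rank margin is finite. Let $Y$ attain it, and write $\delta=\lambda_{k+1}(Y)$. We have $\delta>0$ because $f(Y)<z\le v^\star$.

By the Lipschitz condition, each cell $\mathcal C_a$ is disjoint from the open nuclear-norm ball of radius $\varepsilon\tau$ around $Y$. Separating the two sets gives $Q_a\in\mathcal S^n$ with $\|Q_a\|=1$ and $\langle Q_a,Y'-Y\rangle\ge\varepsilon\tau$ for all $Y'\in\mathcal C_a$.

The matrix $P$ of Lemma 3 always lies in some cell. For small $\eta$, the union bound yields

$$
1\le N\exp\left(-\frac{k(\varepsilon\tau-\eta)^2}{9\tau\delta}\right).
$$

Let $\eta\to0$. ∎

The upper and lower bounds involve the same quantity $k\tau/\delta^\star$. Eliminating it gives our main result.

**Theorem 3.** *Consider any instance of (2) and any $\varepsilon>0$. If the bound $z$ has a certificate with $N$ cells, then Algorithm 2, with any target $z'\le z-\varepsilon\Lambda\tau$, certifies $z'$ after creating at most*

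$$
N^{153/\varepsilon^2}
$$

*nodes. If a mixed-integer convex relaxation with $b$ integer variables proves $z$, as in Lemma 2, the same holds with $N=2^b$.*

*Proof of Theorem 3.* By monotonicity and Theorem 2, $k\tau/\delta^\star(z')\le9\varepsilon^{-2}\log N$. Apply Theorem 1. The second claim follows from Lemma 2. ∎

**Remark 1.** Every $Y\in\mathcal D$ has $\lambda_{k+1}(Y)\le\tau/k$. By Theorem 2, a certificate with $N$ cells therefore improves the root bound $\min_{\mathcal D}f$ by at most $3\Lambda(\tau/k)\sqrt{\log N}$. On *every* instance, gaining $\varepsilon\Lambda\tau$ over the root takes at least $\exp(\varepsilon^2k^2/9)$ leaves. This is consistent with the smaller gains at larger ranks reported by Bertsimas et al. (2023, Section 5.4).

## 5. Matrix Completion with Arbitrary Branching

A solver for Problem (1) may also branch on $X$ or $\Theta$, or add cuts that link them to $Y$. In this section, we show that these options do not break the polynomial guarantee.

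**Definition 2.** A *full-space certificate of the bound $z$ with $N$ cells* for (1) is a family of $N$ convex subsets of $\mathbb R^{n\times m}\times\mathbb R$ that covers $\{(X,\|X\|_F^2):\operatorname{Rank}(X)\le k\}$, such that the function $F$ of (4) is at least $z$ on each subset.

Any tree in the variables $(Y,U,X,\Theta)$ with objective $F(X,\operatorname{tr}\Theta)$ gives such a certificate, whatever valid disjunctions and cuts it uses. By (4), so does any certificate in the sense of Definition 1. Lemma 2 and its proof carry over to this setting unchanged.

The definition does not cover relaxations that replace the terms $X_{ij}^2$ of the loss by new variables. These include the minor-based relaxation of Bertsimas et al. (2023) and the lifted relaxations of Cory-Wright and Pauphilet (2026).

**Proposition 1.** *Let $\varepsilon\in(0,1]$. If Problem (1) has a full-space certificate of $z$ with $N$ cells, then*

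$$
\frac1{\delta^\star(z-\varepsilon\Lambda k)}\le\frac4\varepsilon+\frac{128\log(18/\varepsilon)}{\varepsilon^2k}\log N.
$$

*Proof of Proposition 1.* Assume that the rank margin is finite. Let $Y=\sum_iy_iv_iv_i^\top$ attain it, and write $\delta=y_{k+1}$. As before, $\delta>0$. With $r_j$, $R$ and $\mu_j$ as in the proof of Lemma 1,

$$
f(Y)=\tfrac12\|R\|_F^2+\tfrac\gamma2\langle RR^\top,Y\rangle. \tag{13}
$$

We construct a random matrix of rank at most $k$ that nearly matches these two terms on average, and whose observed entries are insensitive to conditioning on a cell.

*The random matrix.* Let $\Sigma=\sum_{i>k}y_iv_iv_i^\top$. For $i\le k$, let $\alpha_i=(1-y_i)/\operatorname{tr}\Sigma$, so that $\sum_i\alpha_i=1$. Let $G\in\mathbb R^{n\times k}$ have columns

$$
g_i=\sqrt{y_i}\,v_i+\sqrt{\alpha_i}\,\Sigma^{1/2}\xi_i,
$$

where $\xi=(\xi_1,\dots,\xi_k)$ is standard Gaussian. The map $\xi\mapsto G$ is $\sqrt\delta$-Lipschitz in the Frobenius norm.

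The matrices $C_i=\mathbb Eg_ig_i^\top=y_iv_iv_i^\top+\alpha_i\Sigma$ have unit trace and sum to $Y$. Since $\Sigma v_i=0$, we have $\mathbb E(g_ig_i^\top)^2=C_i+2\alpha_i^2\Sigma^2$, and $C_iC_l=\alpha_i\alpha_l\Sigma^2$ for $i\ne l$. Hence

$$
\mathbb E(GG^\top)^2=Y+\Big(1+\sum_i\alpha_i^2\Big)\Sigma^2\preceq(1+2\delta)Y. \tag{14}
$$

Let $G_j$ be $\sqrt\gamma$ times the submatrix of $G$ with rows in $S_j$, so that $\mathbb E\|G_j\|_F^2=\mu_j$. Set $K_0=2/\varepsilon$ and $K=4K_0\log(9K_0)$. Call column $j$ *heavy* if $\mu_j>K_0$, and *light* otherwise. Put $\phi_j=0$ for heavy columns and $\phi_j=\min\{1,K/\|G_j\|_F^2\}$ for light ones.

Let $\hat X$ have columns $\gamma\phi_jGG^\top r_j$. Its rank is at most $k$. Let $H$ be the vector of its entries in $\mathcal I$. The part of $H$ in column $j$ is $H_j=\phi_jG_jG_j^\top r_j$.

*The penalty.* By (14) and (5),

$$
\frac1{2\gamma}\mathbb E\|\hat X\|_F^2\le\frac\gamma2\langle RR^\top,Y\rangle+2\delta\Lambda k. \tag{15}
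$$

*The loss at the mean.* For a light column, $\mathbb EH_j-a_j=-(\mathbb I+B_j)r_j$, where $B_j=\mathbb E[(1-\phi_j)G_jG_j^\top]$. If $\mu_j=0$, then $B_j=0$. Suppose that $\mu_j>0$.

A real Gaussian variable $g$ with any mean satisfies $\mathbb Eg^{2p}\le(2p-1)!!\,(\mathbb Eg^2)^p$ for integers $p\ge1$. Minkowski's inequality then gives $\mathbb E\|G_j\|_F^{2p}\le(2p-1)!!\,\mu_j^p$, and so $\mathbb E\exp(\|G_j\|_F^2/(4\mu_j))\le\sqrt2$. Using $x_+\le4\mu_j\exp(x/(4\mu_j)-1)$, we get

$$
\|B_j\|\le\mathbb E\big(\|G_j\|_F^2-K\big)_+\le4\sqrt2\,\mu_j\exp\left(-1-\frac K{4K_0}\right)\le\frac{\mu_j}{4K_0}\le\frac14.
$$

It follows that $\|\mathbb EH_j-a_j\|^2\le\|r_j\|^2+\|a_j\|^2\mu_j/K_0$. This inequality also holds for heavy columns, where $H_j=0$ and $\mu_j>K_0$. By (6),

$$
\frac12\sum_j\|\mathbb EH_j-a_j\|^2\le\frac12\|R\|_F^2+\frac{\varepsilon\Lambda k}2. \tag{16}
$$

*The effect of conditioning.* For a light column, $H_j=\bar G_j\bar G_j^\top r_j$, where $\bar G_j$ is the projection of $G_j$ onto the Frobenius ball of radius $\sqrt K$. So $H_j$ is a $2\sqrt K\|a_j\|$-Lipschitz function of $G_j$. By the definition of $\Lambda$, two outcomes $\xi,\xi'$ satisfy

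$$
\|H-H'\|^2\le4K\sum_j\|a_j\|^2\|G_j-G_j'\|_F^2\le8K\Lambda\|G-G'\|_F^2\le L^2\|\xi-\xi'\|_F^2,
$$

where $L^2=8K\Lambda\delta$. For each unit vector $w$, Gaussian concentration (Boucheron, Lugosi and Massart 2013, Theorem 5.5) gives $\mathbb E\exp(\lambda w^\top(H-\mathbb EH))\le\exp(\lambda^2L^2/2)$.

For an event $\mathcal E$ of probability $\pi>0$, Jensen's inequality now yields $\lambda w^\top(\mathbb E[H\mid\mathcal E]-\mathbb EH)\le\lambda^2L^2/2+\log(1/\pi)$. Optimizing over $w$ and $\lambda$,

$$
\|\mathbb E[H\mid\mathcal E]-\mathbb EH\|^2\le2L^2\log(1/\pi). \tag{17}
$$

*Averaging over the cells.* Since $F$ is continuous, we may take the cells to be closed. Let $\mathcal E_a$ be the event that cell $a$ is the first to contain $(\hat X,\|\hat X\|_F^2)$, and let $\pi_a$ be its probability. If $\pi_a>0$, the conditional mean of this point lies in cell $a$, so $F\ge z$ there. Average these inequalities with weights $\pi_a$ and expand the square:

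$$
z\le\frac1{2\gamma}\mathbb E\|\hat X\|_F^2+\frac12\sum_j\|\mathbb EH_j-a_j\|^2+\frac12\sum_a\pi_a\|\mathbb E[H\mid\mathcal E_a]-\mathbb EH\|^2.
$$

Use (13), (15), (16), (17) and $\sum_a\pi_a\log(1/\pi_a)\le\log N$ to obtain

$$
z\le f(Y)+2\delta\Lambda k+\frac{\varepsilon\Lambda k}2+8K\Lambda\delta\log N.
$$

As $f(Y)\le z-\varepsilon\Lambda k$, this gives $\varepsilon k/2\le\delta(2k+8K\log N)$. Substituting $K=(8/\varepsilon)\log(18/\varepsilon)$ completes the proof. ∎

**Theorem 4.** *Consider Problem (1) with any data and observation pattern. Let $\eta\in(0,1]$ and $\varepsilon=\eta/(1+\kappa k)^2$. If $z$ has a full-space certificate with $N$ cells, then Algorithm 2, with any target $z'\le z-\eta v^\star$, certifies $z'$ after creating at most*

$$
\exp(68k^2/\varepsilon)\cdot N^{2176\,k\,\varepsilon^{-2}\log(18/\varepsilon)}
$$

*nodes.*

*Proof of Theorem 4.* Lemma 1 gives $\varepsilon\Lambda k\le\eta v^\star$, so $\delta^\star(z')\ge\delta^\star(z-\varepsilon\Lambda k)$. Combine Proposition 1 with Theorem 1 for $\tau=k$. ∎

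In particular, fix $k$, $\kappa$ and $\eta$. If any tree in this class closes the relative gap to $\eta$ with $N$ leaves, then eigenvector branching closes it to $2\eta$ with polynomially many nodes in $N$. The next example shows that $N$ itself is not bounded in terms of these parameters.

**Example 1.** Let $k=1$ and $\gamma=n$. For each pair of rows, create two columns observed on exactly those rows, with values $(1,1)$ and $(1,-1)$. Write $c=\binom n2$. Then $\Lambda=4c$, $\kappa=2$ and $f(\mathbb I/n)=c$. For a unit vector $u$, Jensen's inequality gives

$$
f(uu^\top)=\sum_{i<l}\Big(1+\frac1{1+n(u_i^2+u_l^2)}\Big)\ge\frac43c,
$$

with equality when all $u_i^2=1/n$. Thus $f(\mathbb I/n)=0.9v^\star-\Lambda/20$, while $\lambda_2(\mathbb I/n)=1/n$. By Proposition 1, every full-space certificate of a $10\%$ gap has $2^{\Omega(n)}$ cells.

## 6. Limits of Instance Optimality

In this section, we examine two possible extensions of Theorem 3. We assume Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) in the following form. There are $\beta,c_0>0$ such that no $O(2^{c_0M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\beta M$ clauses. The proofs are deferred to the Electronic Companion.

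The diagonal counterpart of a rank-$k$ projection is a binary vector with $k$ ones, and that of the nuclear norm is the $\ell_1$ norm.

**Proposition 2.** *Assume Gap-ETH. Consider minimizing a maximum of $N$ affine functions, with linear coefficients in $[-1,1]$, over $\{y\in\{0,1\}^n:\sum_iy_i=k\}$, where $k$ is part of the input. For some $\varepsilon>0$, no algorithm distinguishes optimal value at most $0$ from optimal value at least $2\varepsilon k$ in time polynomial in $n+N$.*

In the second case, the affine pieces give a certificate of $2\varepsilon k$ with $N$ cells. An analogue of Theorem 3 with polynomial-time nodes would then certify $\varepsilon k$ in polynomial time, and so distinguish the two cases. In this sense, near-optimal branching is easier for rank constraints than for cardinality constraints.

**Proposition 3.** *Assume Gap-ETH. Consider (2) with $k=\tau=\Lambda=1$, where $f$ is a maximum of $N$ affine functions. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm distinguishes $v^\star\le0$ from $v^\star\ge2\varepsilon$ in time $O((n+N)^{c/\varepsilon^2})$.*

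By the same reasoning, no method with polynomial-time nodes achieves the exponent $o(1/\varepsilon^2)$ in Theorem 3.

## 7. Conclusion

Up to a fixed tolerance, the logarithm of the size of the best disjunctive certificate for a Lipschitz convex objective is of order $k\tau$ divided by the rank margin. Eigenvector branching attains this order on every instance. For matrix completion with fixed $k$, $\kappa$ and relative gap, no other disjunctions, valid cuts or integer reformulations for the objective (4) can save more than a polynomial. Larger savings must come from outside this class, for example from lifting the loss.

Our constants are large, and we make no claim about practical running times. We also do not know whether the original selection rule of Bertsimas et al. (2023), without anchors, has the same guarantee.

## Electronic Companion

### EC.1. Proof of Proposition 2

We use the standard clause-grouping reduction (see Chalermsook et al. 2017). Let $\varepsilon=\beta/12$, let $k$ be a large constant, and split the $M$ clauses into $k$ groups of size at most $2M/k$. We may assume that each group is satisfiable.

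Introduce a binary variable $y_{s,\sigma}$ for each group $s$ and each $\pm1$ assignment $\sigma$ of its variables that satisfies it. Then $n\le k2^{6M/k}$. Let $f$ be the maximum of the following affine functions.

(a) For each $T\subseteq[k]$, take $|T|-\sum_{s\in T}\sum_\sigma y_{s,\sigma}$.

(b) For each collection of disjoint ordered pairs $(s,s')$ of groups, each with a chosen variable $v$ common to both groups, take the sum over the pairs of $\sum_\sigma\sigma(v)y_{s,\sigma}-\sum_\sigma\sigma(v)y_{s',\sigma}$.

There are $N\le2^k+(1+3kM)^k$ functions, with linear coefficients in $\{-1,0,1\}$. A satisfying assignment gives a feasible $y$ with $f(y)=0$.

Conversely, let $y$ be feasible with $f(y)<2\varepsilon k$. By (a), fewer than $2\varepsilon k$ groups have no selected assignment. Since $k$ assignments are selected in total, fewer than $2\varepsilon k$ groups have more than one.

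Among the remaining groups, take a maximal collection of disjoint pairs whose assignments conflict. Suitably ordered, each pair contributes $2$ in (b), so these pairs contain fewer than $2\varepsilon k$ groups. All other groups are pairwise consistent. Their assignments extend to one that violates fewer than $6\varepsilon k\cdot2M/k=\beta M$ clauses.

An algorithm polynomial in $n+N$ would therefore decide the gap problem in time $2^{O(M/k)}M^{O(k)}$. For large $k$, this contradicts Gap-ETH. ∎

### EC.2. Proof of Proposition 3

The linear-size reductions of Papadimitriou and Yannakakis (1991) transfer Gap-ETH to bounded-degree Max-Cut. That is, there are constants $\Delta$, $c_1>0$ and $\theta\in(0,1)$ with the following property. Given an $n$-vertex graph of maximum degree at most $\Delta$ and a number $K$, no $O(2^{c_1n})$-time algorithm distinguishes a maximum cut of at least $K$ from one of at most $K-\theta\Delta n$.

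Let $L=\lfloor(\theta^2/(32\varepsilon))^2\rfloor$. Adding fewer than $L^2$ isolated vertices, and halving $\theta$ beforehand, we may assume that $L^2$ divides $n$.

We first find a set $\mathcal V\subseteq\{\pm1\}^{L^2}$ of size $2^{O(L)}$ such that

$$
\max_{d\in\mathcal V}d^\top v\ge\frac{\|v\|_1}{4\sqrt L}\qquad\text{for all }v\in\mathbb R^{L^2}. \tag{18}
$$

Estimates of this type are known for random polytopes (Litvak et al. 2005), and we give a direct argument. Fix $v$ with $\|v\|_1=1$ and split it into $L$ blocks $v_s$ of length $L$. For uniform signs $d$, symmetry and the Paley–Zygmund inequality give $d_s^\top v_s\ge\|v_s\|/2$ with probability at least $3/32$. Hence $d^\top v\ge1/(2\sqrt L)$ with probability at least $(3/32)^L$.

The unit $\ell_1$ sphere has a $1/(4\sqrt L)$-net of size at most $(1+8\sqrt L)^{L^2}$. A union bound over this net shows that $2^{O(L)}$ random vectors satisfy (18) with positive probability. For fixed $\varepsilon$, the set $\mathcal V$ has constant size.

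Let $\mathbf L$ be the graph Laplacian, so that $\|\mathbf L\|\le2\Delta$. Let $f$ be the maximum of

$$
\ell_0(Y)=\frac{2K}{\Delta n}-\frac{\langle\mathbf L,Y\rangle}{2\Delta}\qquad\text{and}\qquad \ell_d(Y)=\sum_id_i\Big(Y_{ii}-\frac1n\Big),\quad d\in\mathcal V^{n/L^2}.
$$

Then $f$ is $1$-Lipschitz and $N=2^{O(n/L)}=2^{O(\varepsilon^2n)}$. A cut $s\in\{\pm1\}^n$ of size at least $K$ gives $f(ss^\top/n)\le0$.

Now suppose that every cut has size at most $K-\theta\Delta n$, and that $f(uu^\top)<2\varepsilon$ for a unit vector $u$. Let $s$ be the sign vector of $u$. Applying (18) to each block of $L^2$ coordinates,

$$
\Big\|u-\frac s{\sqrt n}\Big\|^2\le\sum_i\Big|u_i^2-\frac1n\Big|\le8\varepsilon\sqrt L\le\frac{\theta^2}4.
$$

Hence $\ell_0(uu^\top)\ge\ell_0(ss^\top/n)-\theta\ge\theta$, which is a contradiction once $2\varepsilon\le\theta$. So $v^\star\ge2\varepsilon$ in this case.

An algorithm as in the statement would thus decide the Max-Cut gap problem in time $2^{O((c+\varepsilon^2)n)}\operatorname{poly}(n)$. This is impossible when $c$ and $\varepsilon$ are small. ∎
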